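\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\leads}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{lem}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{defn}[thm]{DEFINITION}
\newtheorem{remark}[thm]{REMARK}
\numberwithin{equation}{section}


\begin{document}
\title[Blow-up prevention and controllability of smooth wave maps]{Criteria for blow-up prevention and global controllability of smooth wave maps between closed manifolds}
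\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study smooth wave maps from a closed Riemannian manifold $M$ of dimension at least two into an arbitrary closed Riemannian manifold, with a force supported in a nonempty open set $\omega$. For every $\omega$, we prove that some control keeps the solution smooth for all time if and only if the free solution is smooth on the closed region $\{t\le \dist(x,\omega)\}$. Next, assume that $\omega$ satisfies the geometric control condition and that its hull under minimizing geodesics is $M$. Then, in the homotopy classes that are trivial near $M\setminus\omega$, this regularity condition at both ends and homotopy characterize exact controllability, in a time independent of the states and of the target. When $M$ is a round sphere, the geometric control condition suffices and all homotopy classes are covered. The proof turns the curvature of the target into an interior force by means of waves with corrugated fronts.
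\end{abstract}
\maketitle

\section{Introduction}

The control theory of wave maps was initiated by Krieger and Xiang \cite{KX} and developed by Coron, Krieger and Xiang \cite{CKX1,CKX2}. In these works the spatial domain is a circle, where all solutions are global. The case of maps from $\R\times\Sph^d$, $d>1$, into a general manifold is proposed in \cite{CKX1}, where finite time blow-up is named as the main new difficulty. The present paper treats this case, as well as more general domains. It shows that:
\begin{itemize}
\item A control acting in any open set can prevent all singularities of a smooth solution, unless one of them forms before or when the first signal from that set can arrive.
\item Under geometric assumptions on the control region, such singularities and homotopy are the only obstructions to exact controllability between smooth states.
\item Neither statement needs an assumption on the size of the data, or on the curvature or symmetry of the closed target.
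\end{itemize}

Throughout, $M$ and $N$ are smooth, closed, connected Riemannian manifolds, $d=\dim M\ge2$, and $N\subset\R^n$ is isometrically embedded with second fundamental form $A$. We fix a nonempty open set $\omega\subset M$ and put $K=M\setminus\omega$. With $\Box=-\partial_t^2+\Delta_M$ and $D$ the pull-back connection, the controlled wave maps equation is
\begin{equation}\label{eq:wm}
F(\phi):=D^\mu\partial_\mu\phi=\Box\phi-A(\phi)(\partial^\mu\phi,\partial_\mu\phi)=f^{\phi^\perp},
\end{equation}
where $f^{\phi^\perp}$ is the orthogonal projection of the control $f(t,x)\in\R^n$ onto $T_\phi N$. We call $F(\phi)$ the \emph{force} of the map $\phi$. A \emph{state} is a smooth map $(\phi_0,\phi_1):M\to TN$, and $\phi[t]=(\phi,\phi_t)(t,\cdot)$. Two states are homotopic if their first components are.

For the circle, the following result was proved in \cite{CKX1} for sphere targets and in \cite{CKX2} in general.

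\begin{prop}[{\cite[Theorem 1.1]{CKX2}}]
Consider wave maps from $\Sph^1$ into a closed orientable manifold, controlled from a nonempty open set. For every energy bound there is a time in which any two homotopic states satisfying this bound can be joined.
\end{prop}

Its proof uses damping to bring the solution near a closed geodesic. For $d\ge2$ the equation is energy critical or supercritical and solutions can blow up \cite{KST,RS,RR,Col}, so that the damped flow need not exist for long. Some singularities cannot be influenced at all. Indeed, by finite speed of propagation the control has no effect on the \emph{shadow}
\[
\mathcal C_\omega:=\{(t,x):\ 0\le t\le \dist(x,\omega)\}.
\]

\begin{defn}
A state $(\phi_0,\phi_1)$ is \emph{forward regular} if the equation $F(\phi)=0$ has a smooth solution with this initial state on a neighborhood of $\mathcal C_\omega$ in $[0,\infty)\times M$. It is \emph{backward regular} if $(\phi_0,-\phi_1)$ is forward regular.
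\end{defn}

Suppose that $K$ contains a flat ball and that $N=\Sph^k$, $k\ge2$. Rescaling the singular solutions of \cite{RS}, taken independent of $d-2$ variables, one obtains null-homotopic states that are not forward regular. Hence homotopy alone no longer decides controllability, and we are led to three questions; see also \cite[Section 1.1, (i) and (iv)]{CKX2}.

\smallskip
{\bf (Q1)} Can a localized control prevent every singularity that would form outside the shadow?

{\bf (Q2)} Are homotopy and regularity in the two shadows sufficient for exact controllability?

{\bf (Q3)} Can the control time be chosen independently of the states?
\smallskip

The first theorem answers (Q1) for all $M$, $N$ and $\omega$ as above.

\begin{thm}[Prevention of blow-up]\label{thm:global}
A state is forward regular if and only if there is a control $f\in C^\infty([0,\infty)\times M)$, with support in $(0,\infty)\times\omega$, such that the solution of \eqref{eq:wm} with this initial state is smooth on $[0,\infty)\times M$.
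\end{thm}

For (Q2) and (Q3) we use the geometric control condition of \cite{BLR}, together with a hull condition.
\begin{itemize}
\item[(G)] Every sufficiently long geodesic of $M$ meets $\omega$.
\item[(H)] If an open set contains $\omega$, and contains every minimizing geodesic between any two of its points, then it is $M$.
\end{itemize}

\begin{thm}[Global exact controllability in uniform time]\label{thm:control}
Assume {\rm(G)} and {\rm(H)}. There is $T_*>0$, depending only on $M$ and $\omega$, such that the following holds for every $N$ and every $T\ge T_*$. Let $(\phi_0,\phi_1)$ and $(\psi_0,\psi_1)$ be states, and suppose that $\phi_0$ is homotopic to a map that is constant near $K$. Then \eqref{eq:wm} has a smooth solution with
\[
\phi[0]=(\phi_0,\phi_1),\qquad \phi[T]=(\psi_0,\psi_1),\qquad f\in C_c^\infty((0,T)\times\omega)
\]
if and only if the two states are homotopic, the first is forward regular, and the second is backward regular.
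\end{thm}

For the domains proposed in \cite{CKX1}, only the linear condition (G) remains.

\begin{cor}\label{cor:sphere}
Let $M$ be the round sphere $\Sph^d$, $d\ge2$, and let $\omega$ satisfy {\rm(G)}. Then the equivalence in Theorem \ref{thm:control} holds for all pairs of states. In particular, any two homotopic smooth harmonic maps $\Sph^d\to N$, taken at rest, can be joined in time $T_*$.
\end{cor}

\begin{remark}
Conditions {\rm(G)} and {\rm(H)} hold if some smooth function has positive definite Hessian on $K$. For {\rm(H)}, maximize this function on the complement of the open set, and take a short geodesic through the maximum point in a direction annihilated by its differential. The topological hypothesis holds for null-homotopic states, and for all states if $K$ lies in the interior of finitely many disjoint embedded balls. All the hypotheses hold, for example, on a flat torus controlled near the faces of a fundamental cell.
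\end{remark}

\begin{remark}
The controls are large and we give no estimate of their cost. Theorem \ref{thm:global} gives no bound on the solution as $t\to\infty$. We do not claim that $T_*$ is optimal, and we do not know whether {\rm(H)} and the topological hypothesis can be removed for general $M$.
\end{remark}

To our knowledge, the closest earlier result on blow-up is that of Xiang \cite{X}, who prevents it by boundary control for a class of corotational harmonic map heat flows, using barriers.

Our proof starts from a smooth map with the desired behavior and removes its force from the uncontrolled region. To do so we send waves of very high frequency along a beam of light rays. Through the curvature of $N$, they exert a mean force that is cubic in their amplitude. The amplitude along a ray is dictated by the area of the wave front, so this force is not yet arbitrary. We therefore corrugate the front on a small scale. Since area times squared amplitude is conserved, the force averaged over the corrugation is \emph{linear} in a weighted mean of the amplitudes, and such means approximate any function along the ray.

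Several ingredients are borrowed. Enlarging a set of controls by Lie brackets and conjugation is classical \cite{Ju}, and was brought to PDE by Agrachev and Sarychev \cite{AS}. Large waves in thin null layers are familiar from the work of Christodoulou \cite{Ch} and of Luk and Rodnianski \cite{LR}. In inverse problems, Kurylev, Lassas and Uhlmann \cite{KLU} use nonlinear interactions as interior sources, and Feizmohammadi and Oksanen \cite{FO} vary the Jacobi fields that weight a beam in order to localize along a geodesic.

Section \ref{sec:pre} collects preliminary results. Section \ref{sec:beam}, the core of the paper, treats a single beam. Theorem \ref{thm:global} is proved in Section \ref{sec:blowup}, and Theorem \ref{thm:control} and Corollary \ref{cor:sphere} in Section \ref{sec:control}. The proofs of two lemmas based on standard energy methods are placed in Appendix \ref{app}.

\section{Some preliminary results}\label{sec:pre}

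For semilinear wave systems we freely use local existence, uniqueness, finite speed of propagation, and the stability of a smooth solution on a compact time interval under small smooth perturbations of data and forces.

\subsection{The flat factor of the target}
By the de Rham theorem, the universal cover of $N$ is a product $\R^l\times N_1$, where $N_1$ has no Euclidean factor. This gives a parallel orthogonal splitting $TN=E^0\oplus E^1$, with $E^0$ a flat bundle. Let $P^0,P^1$ be the orthogonal projections of $\R^n$ onto $E^0,E^1$, and write $F=F^0+F^1$ accordingly. Let $R$ be the curvature tensor of $N$.

\begin{lem}\label{lem:flat}
(i) The space $E^1_z$ is spanned by the parallel transports to $z$, along smooth paths in $N$, of vectors of the form $R(V_1,V_2)V_3$.

(ii) Let $W$ be a section of $\phi^*E^0$. Up to parallel transport, the map $\exp_\phi W$ has force components $F^0(\phi)+D^\mu D_\mu W$ and $F^1(\phi)$.
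\end{lem}

\begin{proof}
The space $E^0_z$ is the common kernel of the holonomy algebra. This algebra consists of skew maps, so their ranges span $E^1_z$, and (i) follows from the Ambrose--Singer theorem; see \cite[Chapters II--IV]{KN}. In the universal cover, $\exp_\phi W$ is obtained by adding $W$ to the $\R^l$ component of $\phi$. This gives (ii).
\end{proof}

\subsection{Local controllability with smooth controls}
The next lemma follows from \cite{BLR,DL}; details are in Appendix \ref{app}.

\begin{lem}\label{lem:local}
Assume {\rm(G)}. There is $T_0=T_0(M,\omega)$ such that for $T\ge T_0$:

(i) For every $g\in C^\infty([0,T]\times M)$ there is a smooth $w$ with $w[0]=w[T]=0$ and $\Box w-g\in C_c^\infty((0,T)\times\omega)$.

(ii) If two sequences of states converge in $C^\infty$ to a constant state $(o,0)$, then their terms of large index are joined by smooth solutions of \eqref{eq:wm} with controls in $C_c^\infty((0,T)\times\omega)$, and these solutions converge uniformly to $o$.
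\end{lem}

\subsection{The equation in a beam}
Let $\T=\R/2\pi\mathbb Z$, $\Sigma=[0,L]\times\T^{d-1}$, and let $I$ be a bounded open interval. A \emph{beam} is the set $I\times\Sigma$, with coordinates $(u,v,y)$ and a metric
\begin{equation}\label{eq:metric}
-\Omega^2\,du\,dv+h_{ij}(dy^i-B^i du)(dy^j-B^jdu),
\end{equation}
smooth up to the boundary. This form means that the level sets of $u$ and of $v$ are null, and that the $v$-lines generate the level sets of $u$. Such coordinates are a \emph{null chart}. The chart is \emph{standard} if $\Omega=1$ and $B=0$. Put $a=(\det h)^{1/4}$. Since the volume density is $\Omega^2a^2/2$, the force is
\begin{equation}\label{eq:Fnull}
F(\phi)=-4\Omega^{-2}\big(a^{-1}D_v(a\phi_u)+B^iD_i\phi_v\big)+h^{ij}D_i\phi_j+c^v\phi_v+c^i\phi_i ,
\end{equation}
where the indices $i,j$ refer to $y$ and the coefficients $c^v,c^i$ are smooth.

We regard $u$ as time. Fix $o\in N$ and a \emph{background force} $\ff(u,v,y,\cdot)$, that is, a smooth family of vector fields on $N$ vanishing for $v$ near $0$. A \emph{profile} is a smooth map $\gamma:\Sigma\to N$ such that $\gamma-o$ vanishes to infinite order at $v=0$. Let $k=\dim N$ and fix an orthonormal frame at $o$ adapted to $E^0\oplus E^1$. Its parallel transport along the $v$-lines of $\gamma$ is denoted by $e:\R^k\to T_\gamma N$, and we set
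\[
b=e^{-1}\gamma_v,\qquad \sR(\xi,\xi')=e^{-1}R(e\xi,e\xi')e .
\]
Likewise $\nabla\sR$ denotes $\nabla R$ in this frame. If $\gamma$ is varied with velocity $e\eta$, where $\eta=0$ at $v=0$, then commuting the two covariant derivatives gives the classical formulas (compare \cite{Dr})
\begin{equation}\label{eq:var}
De=eq,\qquad q=\int_0^v\sR(b,\eta)\,dv',\qquad \delta b=\eta_v-qb .
\end{equation}

A vector field $W$ along $\gamma$ that vanishes at $v=0$ is determined by its \emph{density}
\[
\rho(W):=e^{-1}a^{-1}D_v(aW).
\]
By \eqref{eq:Fnull}, the equation $F(\phi)=\ff(\phi)$ is a linear ordinary differential equation in $v$ for $\phi_u$. Let $\cD(u,\phi(u))$ be its solution that vanishes at $v=0$. For a smooth path of profiles,
\begin{equation}\label{eq:equiv}
\phi_u=\cD(u,\phi)+W\quad\Longleftrightarrow\quad F(\phi)=\ff(\phi)-4\Omega^{-2}e\rho(W).
\end{equation}

We shall take $W$ in feedback form. Consider the smallest class of functionals of $\gamma$ that contains $\gamma$ and $e$, and is closed under composition with smooth functions, which may also depend on $(u,v,y)$, and under
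\begin{equation}\label{eq:line}
(f_1,f_2)\mapsto\int_0^v f_1\,\partial_vf_2\,dv' .
\end{equation}
A \emph{regular field} $X(u,\gamma)$ is a functional of this class that is tangent to $N$ along $\gamma$ and vanishes for $v$ near $0$. By \eqref{eq:var}, Lie brackets of regular fields are regular.

For $m\ge d+2$, a regular field is a smooth vector field on the $H^{m+1}(\Sigma)$ completion of the space of profiles. Indeed, \eqref{eq:line} loses no derivative, because its $y$-derivative is
\[
[f_1\partial_yf_2]_0^v+\int_0^v(\partial_yf_1\,\partial_vf_2-\partial_vf_1\,\partial_yf_2)\,dv'.
\]
The same identity shows that the linear Volterra equation $e=e|_{v=0}+\int_0^vA(\gamma)(\gamma_v,e)\,dv'$ is uniquely solvable in $H^{m+1}$, with smooth dependence on $\gamma$.

Moreover, if $\partial$ is $\partial_v$ or $\partial_{y^i}$, then
\begin{equation}\label{eq:EM}
\partial\big(X(u,\gamma)\big)=d_\gamma X(u,\gamma)\,\partial\gamma+\text{a functional of the same class}.
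\end{equation}
Along an integral curve, $\partial\gamma$ therefore solves a linear equation in $H^{m+1}$. As in \cite{EM}, it follows that the flow of a regular field preserves smoothness as long as it exists in $H^{m+1}$.

To work in linear spaces we use Hamilton's device \cite{Ha}. We give a tubular neighborhood of $N$ a metric that extends that of $N$ and makes the reflection in $N$ an isometry, and we extend $\ff$ and $X$ equivariantly. By uniqueness, solutions with data in $N$ stay in $N$. Approximate solutions are allowed to take values in this neighborhood. The following lemma is proved in Appendix \ref{app}.

\begin{lem}[Well-posedness in a beam]\label{lem:stab}
Fix a null chart, $m\ge d+3$, a regular field $X$, a set $\mathcal K$ of profiles that is compact in $C^\infty$, and a bound for the $L^1$ norm of a smooth function $\beta(u)$. There are $C,\varepsilon_0>0$ and norms $\|\cdot\|_u$, uniformly equivalent to that of $H^{m+1}(\Sigma)$, with the following property. Let $\bar\phi:[u_0,u_1]\to\mathcal K$ be smooth, let $\gamma$ be a profile, and suppose that
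\[
\bar\phi_u=\cD(u,\bar\phi)+\beta X(u,\bar\phi)+r,\qquad
\varepsilon:=\|\gamma-\bar\phi(u_0)\|_{u_0}+\int_{u_0}^{u_1}\|r\|_u\,du\le\varepsilon_0 .
\]
Then $\phi_u=\cD(u,\phi)+\beta X(u,\phi)$, $\phi(u_0)=\gamma$, has a smooth solution on $[u_0,u_1]$, and
\[
\|\phi(u)-\bar\phi(u)\|_u\le\varepsilon\exp\Big(C\int_{u_0}^u(1+|\beta|)\Big).
\]
The constants are uniform under small smooth changes of the coefficients of $X$. Solutions with $\phi\in C_uH^{m+1}$ and $\cD(u,\phi)\in L^2_uH^m$ are unique, and are smooth if $\gamma$ is.
\end{lem}

\section{Controllability along a beam of light rays}\label{sec:beam}

\subsection{The three-step strategy}
We allow arbitrary forces near the two ends of the beam. Fix $\ell<L/2$, an open ball $Y_0\subset\T^{d-1}$ and an open coordinate ball $\mathcal O\subset N$, and let
\[
I_e=[0,\ell)\cup(L-\ell,L],\qquad L_1=L-\ell/4 .
\]
In this section all profiles are required to map $[L_1,L]\times\T^{d-1}$ into $\mathcal O$. This open condition will let us cut off solutions at the exit of the beam. Fix also $\zeta,\zeta_1\in C_c^\infty((0,L_1);[0,1])$, with $\zeta_1=1$ near $[\ell,L-\ell]$ and $\zeta=1$ on an interval containing $\supp\zeta_1$.

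\begin{defn}
A \emph{trajectory} is a smooth path of profiles $\phi(u)$, $u_0\le u\le u_1$, such that $F(\phi)-\ff(\phi)$ has compact support in $(u_0,u_1)\times I_e\times Y_0$.

We write $(u_0,\gamma_0)\leads(u_1,\gamma_1)$ if, for each neighborhood $\mathcal V$ of $(u_1,\gamma_1)$ in $I\times C^\infty$, every pair close enough to $(u_0,\gamma_0)$ is joined to a point of $\mathcal V$ by a trajectory.
\end{defn}

Near its ends a trajectory solves $\phi_u=\cD(u,\phi)$, which determines all its $u$-derivatives. Hence trajectories concatenate smoothly and $\leads$ is transitive. By definition, $\leads$ is preserved under limits in its second argument.

\begin{thm}\label{thm:beam}
In a standard chart, let $\psi$ be a smooth path of profiles such that $F(\psi)-\ff(\psi)$ is a section of $\psi^*E^1$ with compact support in $(u_0,u_1)\times(\ell,L-\ell)\times Y_0$. Then $(u_0,\psi(u_0))\leads(u_1,\psi(u_1))$.
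\end{thm}

By a \emph{field} we mean a regular field, or the pull-back $\Psi^*X$ of a regular field by a finite composition $\Psi$ of flows of regular fields. All flows are taken with $u$ frozen. A field $X$ is \emph{fast} if, for each $u$, any two points $\gamma,\gamma'$ on a smooth integral curve of $X(u,\cdot)$ satisfy $(u,\gamma)\leads(u,\gamma')$. The first step is that fast fields can be used as if they were controls.

\begin{prop}\label{prop:split}
In any null chart, let $X$ be a finite sum of fast fields. Every smooth solution of $\phi_u=\cD(u,\phi)+X(u,\phi)$ on $[u_0,u_1]$ satisfies $(u_0,\phi(u_0))\leads(u_1,\phi(u_1))$.
\end{prop}

The second step produces fast fields that act in the interior of the beam. For $\xi_1,\xi_2,\xi_3\in\R^k$ and a smooth scalar function $p(u,v,y)$, define
\begin{gather}
\cT[p]=p_v\,\sR(\xi_1,\xi_2)\xi_3+\Big(p\,(\nabla_{\xi_3}\sR)(\xi_1,\xi_2)+\sR(q_p\xi_1,\xi_2)+\sR(\xi_1,q_p\xi_2)+\sR(\xi_3,\eta_p)\Big)b,\label{eq:T}\\
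q_p=\int_0^vp\,\sR(b,\xi_3)\,dv',\qquad \eta_p=-\int_0^vp\,\sR(\xi_1,\xi_2)b\,dv' .\notag
\end{gather}
This expression is linear in $p$. Let $X_p$ be the regular field with density
\[
\rho(X_p)=\zeta_1a^{-2}\,\cT[p].
\]

\begin{prop}\label{prop:corr}
In a standard chart, $X_p$ is fast whenever $p=\zeta p_0$, where $p_0$ is smooth and vanishes for $y$ outside a compact subset of $Y_0$.
\end{prop}

The third step shows that these fields and their pull-backs generate every force tangent to $E^1$.

\begin{prop}\label{prop:span}
For $\psi$ as in Theorem \ref{thm:beam}, there is a finite sum $X$ of fast fields such that $\psi_u=\cD(u,\psi)+X(u,\psi)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:beam}]
Apply Proposition \ref{prop:split} to the sum given by Proposition \ref{prop:span}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:split}: fast fields}
In this subsection the null chart is arbitrary. A regular field is \emph{direct} if its density is supported in a fixed compact subset of $I_e\times Y_0$. Let $X$ be direct and $\beta\in C_c^\infty(u_0,u_1)$. By \eqref{eq:equiv}, smooth solutions of
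\begin{equation}\label{eq:beta}
\phi_u=\cD(u,\phi)+\beta(u)X(u,\phi),\qquad u_0\le u\le u_1,
\end{equation}
are trajectories. They satisfy
\begin{equation}\label{eq:leads}
(u_0,\phi(u_0))\leads(u_1,\phi(u_1)),
\end{equation}
because Lemma \ref{lem:stab}, applied to small translates of $\phi$ in $u$, takes care of nearby initial pairs. This includes the free evolution $\beta=0$.

\begin{proof}[Proof of Proposition \ref{prop:split}]
Divide $[u_0,u_1]$ by points $u^i$ into steps of length $\tau$. Start from $\phi(u_0)$. On each step follow the free evolution, and then, at $u=u^{i+1}$, follow the flow of each summand of $X$ for time $\tau$. Each of these moves satisfies $\leads$.

Fix $m$, and let $\varepsilon_i$ be the distance in $\|\cdot\|_{u^i}$ between $\phi(u^i)$ and the profile obtained after $i$ steps. The path
\[
\bar\phi(u)=\phi(u)-(u-u^i)X(u^i,\phi(u^i))
\]
solves the free equation on $[u^i,u^{i+1}]$ with an error $O(\tau)$, and lies in a fixed compact set of profiles. In an $H^{m+1}$ neighborhood of the path $\phi$, the composition of the flows is $\gamma\mapsto\gamma+\tau X(u^{i+1},\gamma)+O(\tau^2)$. Thus Lemma \ref{lem:stab} shows that the next step exists while $\varepsilon_i$ is small, and that
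\[
\varepsilon_{i+1}\le(1+C\tau)\varepsilon_i+C\tau^2 .
\]
For small $\tau$ the scheme therefore exists up to $u_1$ and stays within $O(\tau)$ of $\phi$. Its endpoint tends to $\phi(u_1)$ in every $H^{m+1}$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:fast}
(i) Let $X$ be regular. If \eqref{eq:leads} holds for all $u_0<u_1$, all $\beta\in C_c^\infty(u_0,u_1)$ and all smooth solutions of \eqref{eq:beta}, then $X$ is fast. In particular, direct fields are fast.

(ii) Lie brackets of fast regular fields are fast. The pull-back of a fast regular field by a composition of flows of fast regular fields is fast.
\end{lem}

\begin{proof}
(i) Let $\gamma_\theta$ be an integral curve of $X(u_0,\cdot)$, defined for $\theta$ between $0$ and $\theta_1$. Choose $\beta\in C_c^\infty(u_0,u_0+\epsilon)$ of one sign and with integral $\theta_1$. The path $\bar\phi(u)=\gamma_{\theta(u)}$, with $\theta(u)=\int_{u_0}^u\beta$, solves \eqref{eq:beta} with error
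\[
r=-\cD(u,\bar\phi)+\beta\big(X(u_0,\bar\phi)-X(u,\bar\phi)\big).
\]
This is $O(\epsilon)$ in $L^1_uH^{m+1}$ for each $m$. By Lemma \ref{lem:stab} the exact solution starting at $\gamma_0$ exists for small $\epsilon$, and its final pair tends to $(u_0,\gamma_{\theta_1})$.

(ii) The flow of a bracket is the limit, in each $H^{m+1}$, of products of commutators of the two flows, and the intermediate points stay close to the limiting curve. The flow of $\Psi^*X$ is $\Psi^{-1}\circ e^{\theta X}\circ\Psi$. In both cases we conclude by transitivity.
\end{proof}

Put $\alpha=\zeta/a$. For a smooth function $\xi(u,y)\in\R^k$ vanishing for $y$ outside a compact subset of $Y_0$, let
\[
H_\xi(u,\gamma)=\alpha\,e\,\xi .
\]
Its density is $a^{-1}\zeta'\xi$, so it is direct. It describes a thin pulse, created at one end of the beam and absorbed at the other.

\begin{lem}\label{lem:cubic}
Let $c(u,y)$ be smooth and vanish for $y$ outside a compact subset of $Y_0$. In any null chart, $X_{c\alpha}$ is a sum of two fast fields.
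\end{lem}

\begin{proof}
All computations are pointwise in $(u,y)$, so we first take $c=1$ and constant $\xi_j$. Write $H_j=H_{\xi_j}$, let $\delta_j$ be the derivative along $H_j$, and put $q_j=\int_0^v\alpha\sR(b,\xi_j)\,dv'$. By \eqref{eq:var} and the first Bianchi identity,
\[
[H_1,H_2]=\alpha e(q_1\xi_2-q_2\xi_1)=\alpha e\,\eta_\alpha,\qquad \eta_\alpha=-\int_0^v\alpha\sR(\xi_1,\xi_2)b\,dv' .
\]
In the same way $[H_3,[H_1,H_2]]=\alpha e\,\nu$, where
\[
\nu=\delta_3\eta_\alpha+q_3\eta_\alpha-\int_0^v\alpha\sR(b,\eta_\alpha)\xi_3\,dv' .
\]
Differentiating in $v$ and using the Bianchi identity again, we find
\[
\nu_v=-\alpha(\delta_3+q_3)\big(\sR(\xi_1,\xi_2)b\big)-\alpha\sR(\xi_3,\eta_\alpha)b .
\]
Now $\delta_3+q_3$ is the covariant derivative along $H_3$, read in the frame $e$. It sends $\xi_j$ to $q_3\xi_j$, $b$ to $\alpha_v\xi_3$, and the tensor $\sR$ to $\alpha\nabla_{\xi_3}\sR$. Hence $\nu_v=-\alpha\cT[\alpha]$. Where $\zeta=1$, the density of the double bracket is therefore $-a^{-2}\cT[\alpha]$.

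Finally replace $\xi_3$ by $-c\xi_3$, and multiply $\xi_1,\xi_2$ by a function in $C_c^\infty(Y_0)$ equal to $1$ on the support of $c$. The double bracket is then fast by Lemma \ref{lem:fast}, and it differs from $X_{c\alpha}$ by a direct field.
\end{proof}

\subsection{Proof of Proposition \ref{prop:corr}: corrugated wave fronts}
Since $\beta X_p=X_{\beta p}$, Lemma \ref{lem:fast}(i) reduces the proposition to the following claim. If $p=\zeta p_0$ vanishes for $(u,y)$ outside a compact subset of $(u_0,u_1)\times Y_0$, then every smooth solution of
\begin{equation}\label{eq:eff}
\phi_u=\cD(u,\phi)+X_p(u,\phi)
\end{equation}
satisfies \eqref{eq:leads}. We obtain \eqref{eq:eff} by homogenization of the fields of Lemma \ref{lem:cubic} in other null charts.

Choose $\vartheta\in C_c^\infty((u_0,u_1);[0,1])$ equal to $1$ near the $u$-support of $p$. Set
\[
s(u,v,y)=\frac12\int_0^vh^{11}\,dv',\qquad J(u,v,y,Y)=1-\kappa\vartheta(u)\,s\cos Y,\quad Y\in\T,
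\]
where $\kappa>0$ is fixed so that $\kappa s\le1/2$.

\smallskip
\noindent{\bf Step 1. Reduction to means of amplitudes.} We may assume that
\begin{equation}\label{eq:mean}
p=\frac{\zeta}{a}\cdot\frac1{2\pi}\int_\T c(u,y,Y)\,J^{-1/2}\,dY,
\end{equation}
with $c$ smooth and vanishing for $(u,y)$ outside a compact subset of $\{\vartheta=1\}\times Y_0$.

Indeed, consider the functions $s\mapsto\int c(Y)(1-\kappa s\cos Y)^{-1/2}dY$, with $c\in C^\infty(\T)$. Their closure in $C^\infty([0,1/(2\kappa)])$ contains $(1-\lambda s)^{-1/2}$ for $|\lambda|<\kappa$. Differentiating at $\lambda=0$, we see that it contains all polynomials. Since $s_v>0$, the function $ap_0$ is a smooth function of $(u,s,y)$. It is thus a $C^\infty$ limit of polynomials in $s$, with smooth coefficients supported in a fixed compact subset of $\{\vartheta=1\}\times Y_0$. So $p$ is a $C^\infty$ limit of functions \eqref{eq:mean}. By Lemma \ref{lem:stab}, the corresponding solutions of \eqref{eq:eff} with initial profile $\phi(u_0)$ converge to $\phi$.

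\smallskip
\noindent{\bf Step 2. The corrugated chart.} Let $\delta$ be the inverse of a large integer. For each $\tilde u$, consider the null hypersurface $u=U(v,y)$ determined by
\[
U_v+\tfrac14h^{ij}U_iU_j=0,\qquad U(0,y)=\tilde u+\delta^2\kappa\vartheta(\tilde u)\cos(y^1/\delta).
\]
With $\pi_i=U_i$, its generators solve
\[
\frac{dy^i}{dv}=\frac12h^{ij}\pi_j,\qquad\frac{du}{dv}=\frac14h^{ij}\pi_i\pi_j,\qquad
\frac{d\pi_i}{dv}=-\frac14(\partial_ih^{jk}+\pi_i\partial_uh^{jk})\pi_j\pi_k .
\]
The generator starting at $y=\tilde y$ has $\pi=-\delta\kappa\vartheta\sin\tilde Y\,dy^1$ at $v=0$, where $\tilde Y=\tilde y^1/\delta$. Treat $\tilde Y\in\T$ as an independent parameter. By smooth dependence on parameters,
\[
u=\tilde u+\delta^2U_0,\qquad y=\tilde y+\delta V,\qquad V^1|_{\delta=0}=-\kappa\vartheta s\sin\tilde Y,
\]
where $U_0$ and $V$ are smooth in $(\tilde u,v,\tilde y,\tilde Y,\delta)$, up to $\delta=0$.

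We add the relation $Y=\tilde Y+V^1$ and obtain a map $\hat\Xi_\delta:(\tilde u,v,\tilde y,\tilde Y)\mapsto(u,v,y,Y)$. At $\delta=0$ it changes only the last variable, and $\partial Y/\partial\tilde Y=J(u,v,y,\tilde Y)\ge1/2$. It is therefore a diffeomorphism for small $\delta$. Since $Y-y^1/\delta=\tilde Y-\tilde y^1/\delta$, it restricts to a diffeomorphism $\Xi_\delta:(\tilde u,v,\tilde y)\mapsto(u,v,y)$ of the beam.

By construction $(\tilde u,v,\tilde y)$ is a null chart. It has the same coordinate $v$ as the standard chart, and coincides with that chart near $u=u_0$ and $u=u_1$. Its coefficients $\tilde\Omega,\tilde a$ are smooth in $(\tilde u,v,\tilde y,\tilde Y,\delta)$. Since $\det(\partial y/\partial\tilde y)=J+O(\delta)$,
\begin{equation}\label{eq:area}
\tilde\Omega=1,\qquad\tilde a^2=a^2J\qquad\text{at }\delta=0 .
\end{equation}

Let $\tilde X$ be the field of Lemma \ref{lem:cubic} in the new chart, with coefficient $c(\tilde u,\tilde y,\tilde y^1/\delta)$. By \eqref{eq:equiv}, its evolution equation reads
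\begin{equation}\label{eq:osc}
F(\phi^\delta)=\ff(\phi^\delta)+\mathcal B_\delta[\phi^\delta],\qquad
\mathcal B_\delta=-4\tilde\Omega^{-2}\zeta_1\tilde a^{-2}\,e\,\cT[c\zeta/\tilde a],
\end{equation}
where $e$ and $\cT$ are computed along the new generators.

Every smooth solution of \eqref{eq:osc} satisfies \eqref{eq:leads}. To see this, apply Lemma \ref{lem:cubic} and Proposition \ref{prop:split} in the new chart, with a slightly smaller ball in place of $Y_0$. As $y-\tilde y=O(\delta)$, the resulting trajectories are also trajectories of the standard chart. It remains to find, for each $m$, solutions of \eqref{eq:osc} such that
\begin{equation}\label{eq:goal}
\phi^\delta(u_0)=\phi(u_0),\qquad \phi^\delta\to\phi\ \text{uniformly},\qquad \phi^\delta(u_1)\to\phi(u_1)\ \text{in }H^m .
\end{equation}

\smallskip
\noindent{\bf Step 3. The two-scale expansion.} We work in the standard chart, and look for an approximate solution $\Phi(u,v,y,y^1/\delta)$. The operator $\mathcal B_\delta$ differentiates and integrates only along generators. After conjugation by $\hat\Xi_\delta$, it thus acts on functions $\Phi(u,v,y,Y)$ as an operator $\hat{\mathcal B}_\delta$ that is smooth in $\delta$ up to $\delta=0$. Equation \eqref{eq:osc} follows from
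\begin{equation}\label{eq:two}
\delta^{-2}h^{11}\big(\Phi_{YY}+\Gamma(\Phi)(\Phi_Y,\Phi_Y)\big)+\delta^{-1}\big(2h^{1j}D_j+c^1\big)\Phi_Y+F(\Phi)-\ff(\Phi)=\hat{\mathcal B}_\delta[\Phi].
\end{equation}
Here $\Gamma$ denotes the Christoffel symbols of the tubular neighborhood, and $F$ acts with $Y$ fixed.

For a map $\phi$ independent of $Y$, let $\bar{\mathcal B}[\phi]$ be the mean of $\hat{\mathcal B}_0[\phi]$ over $Y$. By \eqref{eq:area}, at $\delta=0$ we have $\tilde a^{-2}dY=a^{-2}d\tilde Y$. The linearity of $\cT$ and \eqref{eq:mean} then give the key identity
\begin{equation}\label{eq:key}
\bar{\mathcal B}[\phi]=-4\zeta_1a^{-2}e\,\cT\Big[\frac1{2\pi}\int_\T\frac{c\zeta}{aJ^{1/2}}\,d\tilde Y\Big]=-4e\rho(X_p).
\end{equation}
Thus \eqref{eq:eff} says exactly that $F(\phi)-\ff(\phi)=\bar{\mathcal B}[\phi]$.

Insert in \eqref{eq:two} the formal series
\[
\Phi=\phi+\sum_{j\ge1}\delta^j\phi^{(j)}+\sum_{j\ge2}\delta^j\Phi^{(j)},
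\]
with $\phi^{(j)}$ independent of $Y$ and $\Phi^{(j)}$ of mean zero. No negative power of $\delta$ appears. At order $\delta^0$ the mean of the equation holds by \eqref{eq:key}, and its oscillating part determines $\Phi^{(2)}$ by inversion of $\partial_Y^2$.

Let $j\ge1$, and suppose that $\phi^{(i)}$, $i<j$, and $\Phi^{(i)}$, $i\le j+1$, are known. The mean of the equation at order $\delta^j$ has the form
\begin{equation}\label{eq:linmean}
d(F-\ff-\bar{\mathcal B})[\phi]\,\phi^{(j)}=\text{a known smooth function}.
\end{equation}
We solve it with zero data on $u=u_0$ and on $v=0$; its solvability is checked in Step 4. The oscillating part of the equation then determines $\Phi^{(j+2)}$.

All correctors vanish near $u=u_0$ and near $v=0$. In a fixed neighborhood of $u=u_1$ the right side of \eqref{eq:two} is zero, and the left side is a differential operator with coefficients independent of $Y$. By induction, all $\Phi^{(j)}$ vanish there. Truncating the series, we obtain for any $m$ and $j_0$ a map $\phi^{\rm app}$ which solves \eqref{eq:osc} up to an error $O(\delta^{j_0})$ in $C^m$. It is $\phi+O(\delta)$ in $C^1$, and it is $\phi+O(\delta)$ in $C^\infty$ near $u=u_1$.

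\smallskip
\noindent{\bf Step 4. The exact solution.} On $[u_0,u_1]\times\Sigma$ set
\[
|w|_{m}=\sum_{|\iota|\le m}\delta^{|\iota|}\big\|e^{-\mu(u+v)}\partial^\iota w\big\|_{L^2},\qquad\partial=(\partial_u,\partial_v,\partial_y).
\]
For functions vanishing to infinite order on $u=u_0$ and on $v=0$, the energy estimate with multiplier $e^{-2\mu(u+v)}(\partial_u+\partial_v)$ gives
\begin{equation}\label{eq:wt}
\mu\,|(w,\partial w)|_m\le C|\Box w|_m
\end{equation}
for large $\mu$. The constant is independent of $\mu$ and of $\delta\le1$, because the coefficients of $\Box$ in the standard chart do not depend on $\delta$.

The linearization of \eqref{eq:osc} at $\phi^{\rm app}$ is $\Box+\mathcal R_\delta$, where $\mathcal R_\delta w$ is obtained from $(w,\partial w)$ by three operations:
\begin{itemize}
\item multiplication by functions $g$ with $\delta^{|\iota|}\partial^\iota g=O(1)$ for all $\iota$;
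\item composition with $\Xi_\delta^{\pm1}$, whose Jacobian matrices obey the same bounds;
\item integration from $v=0$ along the new generators, on which $u+v$ increases.
\end{itemize}
Hence $|\mathcal R_\delta w|_m\le C|(w,\partial w)|_m$, uniformly in $\delta$ and $\mu$. For a fixed large $\mu$, \eqref{eq:wt} and a Neumann series give a retarded inverse of $\Box+\mathcal R_\delta$ that is bounded uniformly in $\delta$. The same argument, with $\delta=1$ in the norms, solves \eqref{eq:linmean} in every $H^m$.

Take $m$ large. The norm $|\cdot|_m$ is an algebra norm up to a factor $C\delta^{-(d+1)/2}$. There is therefore $j_1$, independent of $j_0$, such that the nonlinear remainder in \eqref{eq:osc} has Lipschitz constant at most $C\delta^{-j_1}r$ on the ball $|(w,\partial w)|_m\le r\le\delta^{j_1+1}$. Choose $j_0>2j_1+m+2$. The contraction principle gives an exact solution $\phi^\delta=\phi^{\rm app}+w$ with $w\to0$ in $H^{m+1}$. By Lemma \ref{lem:stab} in the new chart, it is smooth and takes values in $N$. It satisfies \eqref{eq:goal}, and Proposition \ref{prop:corr} is proved. \qed

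\subsection{Proof of Proposition \ref{prop:span}: transport of the curvature}
The leading term of \eqref{eq:T} gives only directions in the range of the curvature at the current point of $N$, and this range may be zero. We therefore move the profile by a large pulse, apply $X_p$, and move it back.

A \emph{Volterra operator} will mean an operator $g\mapsto\int_0^v\mathsf k(u,v,v',y)g(u,v',y)\,dv'$ whose matrix kernel is smooth for $v'\le v$. The letter $\mathcal V$ denotes any such operator. The inverse of $1+\mathcal V$ exists and has the same form.

\smallskip
\noindent{\bf Step 1. The differential of a pulse.} By \eqref{eq:var}, the flow $\gamma_\theta$ of $H_\xi$ is given by
\begin{equation}\label{eq:pulse}
\partial_\theta b=\alpha_v\xi-qb,\qquad q=\int_0^v\alpha\sR(b,\xi)\,dv' .
\end{equation}
For fixed $(u,y)$ this is an ordinary differential equation for $b\in C^0([0,L])$, since $b$ determines $\gamma$ and $e$. As $q$ is skew, $|b|$ grows at most linearly, so the flow is global. It is smooth in $(u,y)$, and differentiation of \eqref{eq:pulse} shows that it preserves smoothness in $v$. It does not move the part $v\ge L_1$ of the profile.

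Define the orthogonal matrix $O(\theta)$ by $\partial_\theta O=-qO$ and $O(0)=1$. By \eqref{eq:var}, the frame $eO$ is parallel along each curve $\theta\mapsto\gamma_\theta(v,y)$. The linearization of \eqref{eq:pulse} is $\partial_\theta\delta b=-q\,\delta b+\mathcal V\delta b$. Moreover $\delta b=(1+\mathcal V)\rho(W)$ for a variation $W$. Hence, if $\Psi$ is a finite composition of such flows, its differential acts on densities as $O+\mathcal V$.

Let $\pi$ be a smooth scalar function and $p=\zeta\int_0^v\zeta_1\pi\,dv'$. Then $p_v=\zeta_1\pi$ for $v\le\max\supp\zeta_1$, and \eqref{eq:T} gives, at the profile $\psi(u)$,
\begin{equation}\label{eq:pull}
\rho(\Psi^*X_p)=\zeta_1^2a^{-2}\pi\,Z+\mathcal V\pi,\qquad Z=O^{-1}\sR(\xi_1,\xi_2)\xi_3 ,
\end{equation}
where $\sR$ is evaluated at $\Psi(\psi(u))$. Thus $Z$ is, in the frame of $\psi(u)$, a value of the curvature tensor transported back along the path traced by $\psi(u,v,y)$ under the pulses.

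All these operations act separately on the two factors of the universal cover of $N$. Therefore both terms in \eqref{eq:pull} take values in the fixed subspace $\R^{k-l}\subset\R^k$ that corresponds to $E^1$.

\smallskip
\noindent{\bf Step 2. The vectors $Z$ span.} Fix $(u,v,y)$ with $\zeta_1(v)=1$ and $y\in Y_0$. We claim that the point $\psi(u,v,y)$ can be made to trace any smooth path in $N$ issuing from it. Let $\sigma(\theta)$ be the velocity of that path in a parallel frame, and solve \eqref{eq:pulse} together with the equation for $O$, with the feedback
\[
\xi(\theta)=\alpha^{-1}O(\theta)\sigma(\theta),
\]
where $\alpha$ and $O$ are evaluated at the fixed point. Since $|\xi|$ is bounded, the solution is global. The point moves with velocity $eO\sigma$, which proves the claim.

We approximate $\xi(\theta)$ by a step function and multiply it by a cutoff in $Y_0$ equal to $1$ near $y$. By Lemma \ref{lem:flat}(i), finitely many choices of $\Psi$ and $(\xi_1,\xi_2,\xi_3)$ give vectors $Z$ that span $\R^{k-l}$ at $(u,v,y)$, and hence nearby.

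\smallskip
\noindent{\bf Step 3. Solution of a Volterra equation.} Let $\rho_*$ be the density of $\psi_u-\cD(u,\psi)$. By \eqref{eq:equiv} it has values in $\R^{k-l}$ and vanishes for $v\le\ell$. Let $S$ be the projection of its support to the variables $(u,y)$. By Step 2 and compactness, finitely many choices, indexed by $j$, make the linear map
\[
\mathsf M\big((\pi_j),r\big)=\zeta_1^2a^{-2}\sum_j\pi_jZ_j+(1-\zeta_1)r,\qquad \pi_j\in\R,\quad r\in\R^{k-l},
\]
onto $\R^{k-l}$ for all $v$ and all $(u,y)$ near $S$. Let $\mathsf M^+$ be a smooth right inverse.

Given smooth functions $\pi_j$ and $r$, let $X$ be the sum of the fields $\Psi_j^*X_{p_j}$ and of the field with density $(1-\zeta_1)r$. If $((\pi_j),r)=\mathsf M^+g$, then by \eqref{eq:pull} the equation $\rho(X(u,\psi))=\rho_*$ becomes $(1+\mathcal V)g=\rho_*$. Its solution is smooth, and vanishes for $v\le\ell$ and for $(u,y)\notin S$. The last summand of $X$ is thus direct. The others are fast by Proposition \ref{prop:corr} and Lemma \ref{lem:fast}(ii). \qed

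\section{Prevention of blow-up}\label{sec:blowup}

\subsection{Removing forces along minimizing light rays}
Fix $T>0$. For a relatively open set $U\subset[0,T]\times M$, let $\cS(U)$ be the set of smooth maps $\phi:[0,T]\times M\to N$ such that $\supp F^1(\phi)\subset U$ and $F(\phi)=0$ near $t=T$. The flat component $F^0$ will be corrected at the very end.

\begin{defn}
An open set $V$ is \emph{removable} with respect to $U$ if the following holds for every target $N$, every open $U'\supset U$ and every $\psi\in\cS(U'\cup V)$. There are $\phi_j\in\cS(U')$, each equal to $\psi$ near $t=0$, such that $\phi_j[T]\to\psi[T]$ in $C^\infty$. The union of all removable sets is denoted by $\widehat U$.
\end{defn}

Two removable sets can be removed one after the other. Since supports are compact, $\widehat U$ is itself removable. For the same reason, a set that is removable with respect to $\widehat U$ is removable with respect to $U$.

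A \emph{minimizing ray} is a curve $t\mapsto(t,x(t))$, $t\in[t_0,t_1]\subset(0,T)$, where $x$ is a minimizing geodesic of unit speed.

\begin{prop}\label{prop:ray}
If both ends of a minimizing ray lie in $\widehat U$, then the whole ray does.
\end{prop}

\begin{proof}
By the preceding remarks we may replace $U$ by $\widehat U$. Fix a point of the ray outside $U$. We construct a removable neighborhood of this point.

\smallskip
\noindent{\bf Step 1. The tube.} Let $z=x(t_0)$ and define on all of $[0,T]\times M$
\[
u=t-t_0-\dist(z,x).
\]
Each set $\{u<u_*\}$ contains the causal past of its points. Shorten the ray slightly at both ends, so that it avoids $z$ and its cut locus and still has its ends in $U$. In polar coordinates $(r,y)$ about $z$, with $v=t+r+{\rm const}$, the metric near the ray is $-du\,dv+h$. The ray is $\{u=0,\ 0\le v\le L,\ y=0\}$.

Choose small disjoint closed balls $B_0,B_1\subset U\cap\{0<t<T\}$ about its ends. Choose a smooth self-map $\mathsf c$ of $[0,T]\times M$ that is constant on each ball and is the identity outside a compact subset of $U\cap\{0<t<T\}$. Take $\ell$, $\sigma$ and concentric balls $Y_0\Subset Y_1$ so small that the two end zones $\{v\in I_e\}$ of the tube
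\[
\{|u|\le5\sigma,\ 0\le v\le L,\ y\in Y_1\}
\]
lie in the interiors of $B_0$ and $B_1$.

We regard $Y_1$ as a subset of $\T^{d-1}$. We extend $h$, and later $\psi$, by composing with a fixed smooth map from $\T^{d-1}$ into a slightly larger ball, equal to the identity on $Y_1$. This gives a beam with a standard chart. On causal curves $|dy|_h^2\le du\,dv$, so that $y$ varies by at most $C\sqrt{\sigma}$. We decrease $\sigma$ until this is less than half the distance from $Y_0$ to $\partial Y_1$.

Finally, let $\chi$ be a cutoff supported in $(-\sigma,\sigma)\times(\ell,L-\ell)\times Y_0$ and equal to $1$ on an open neighborhood $V$ of the given point. None of these choices depends on $N$ or on the map.

\smallskip
\noindent{\bf Step 2. The solution in the tube.} Let $U'\supset U$ and $\psi\in\cS(U'\cup V)$. Replacing $\psi$ by $\psi\circ\mathsf c$, we may assume that $\psi$ equals constants $o,o'$ on $B_0,B_1$. Let $\mathcal O$ be a coordinate ball centered at $o'$. Put
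\[
f^i=F^i(\psi),\qquad\ff(\phi)=P^0(\phi)f^0+(1-\chi)P^1(\phi)f^1 .
\]
We use these formulas both on $[0,T]\times M$ and in the extended beam. Then $F(\psi)-\ff(\psi)=\chi f^1$.

Theorem \ref{thm:beam} gives trajectories $\phi_j$ from $(-\sigma,\psi(-\sigma))$ to pairs converging to $(\sigma,\psi(\sigma))$. Continue them by the free evolution up to $u=4\sigma$. By Lemma \ref{lem:stab} and the equation, $\phi_j\to\psi$ in $C^\infty$ for $3\sigma/2\le u\le4\sigma$. By finite speed of propagation, $\phi_j=\psi$ for $y$ outside a fixed compact subset of $Y_1$.

For $v\in[L_1,L]$, multiply $\phi_j$, in the coordinates of $\mathcal O$, by a fixed cutoff that is $1$ near $v=L_1$ and $0$ near $v=L$. Extend the result by $\psi$. We get smooth maps $\phi_j$ on the subset $\{u<4\sigma\}$ of $[0,T]\times M$, with $F(\phi_j)=\ff(\phi_j)$ outside $B_0\cup B_1$.

\smallskip
\noindent{\bf Step 3. Continuation beyond the tube.} Let $\Pi$ be the nearest point projection onto $N$, and let $\vartheta_1\in C_c^\infty(3\sigma/2,4\sigma)$ equal $1$ near $[2\sigma,3\sigma]$. The maps $\tilde\phi_j=\Pi(\psi+\vartheta_1(u)(\phi_j-\psi))$ are defined on all of $[0,T]\times M$ and converge to $\psi$ in $C^\infty$. The errors
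\[
r_j^i=F^i(\tilde\phi_j)-P^i(\tilde\phi_j)f^i,\qquad i=0,1,
\]
are supported in the tube and tend to $0$ in $C^\infty$. For $2\sigma\le u\le3\sigma$ they vanish outside $B_0\cup B_1$.

Let $\vartheta_2(u)$ be a cutoff equal to $1$ for $u\le5\sigma/2$ and to $0$ for $u\ge3\sigma$. For large $j$, the Cauchy problem
\[
F(\hat\phi_j)=\sum_{i=0,1}P^i(\hat\phi_j)\big(f^i+\vartheta_2r_j^i\big),\qquad\hat\phi_j[0]=\psi[0],
\]
has a smooth solution on $[0,T]$, and $\hat\phi_j\to\psi$ in $C^\infty$. By finite speed of propagation, $\hat\phi_j=\tilde\phi_j$ on $\{u<5\sigma/2\}$.

Thus $\phi_j$ on $\{u<5\sigma/2\}$ and $\hat\phi_j$ on $\{u>2\sigma\}$ define one smooth map. It equals $\psi$ near $t=0$, its force vanishes near $t=T$, and its final state converges to $\psi[T]$. Its component $F^1$ is supported in $\supp((1-\chi)f^1)\cup B_0\cup B_1\subset U'$. Hence $V$ is removable.
\end{proof}

It follows that any force outside the shadow can be postponed.

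\begin{lem}\label{lem:forward}
If $\widehat U$ contains $[0,T]\times\omega$ and a slice $\{t_1\}\times M$, $0<t_1<T$, then it contains $\{\dist(x,\omega)<t\le t_1\}$.
\end{lem}

\begin{proof}
Otherwise, for some $\epsilon>0$ the compact set $\{\dist(x,\omega)+\epsilon\le t\le t_1\}\setminus\widehat U$ is nonempty. Let $(t,x)$ be a point of it with $t$ maximal. Then $t<t_1$ and $x\notin\omega$.

Take a minimizing geodesic of length less than $t$ from a point of $\omega$ to $x$, and move its starting point slightly forward within $\omega$. The new starting point is not in the cut locus of $x$. By symmetry of the cut locus, the geodesic now remains minimizing a little beyond $x$.

The corresponding ray through $(t,x)$ starts in $(0,T)\times\omega$. The function $t-\dist(x,\omega)$ does not decrease along it, so the points just after $(t,x)$ are in $\widehat U$ by the maximality of $t$. Proposition \ref{prop:ray} gives $(t,x)\in\widehat U$, a contradiction.
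\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}
A closed subset of $[0,\infty)\times M$ contained in $(0,\infty)\times\omega$ is disjoint from a neighborhood of $\mathcal C_\omega$. Forward regularity is therefore necessary.

Conversely, let $\phi^{\rm fr}$ be the free solution near $\mathcal C_\omega$, and put $\Lambda=\max_x\dist(x,\omega)$. For some $\epsilon\in(0,1)$ the solution is defined for $t<\dist(x,\omega)+\epsilon$. Take a cutoff $0\le\chi\le1$ supported in this set and equal to $1$ near $\mathcal C_\omega$, and define
\begin{equation}\label{eq:ext}
\psi(t,x)=\phi^{\rm fr}(t\chi(t,x),x).
\end{equation}
This map is smooth for all $t\ge0$, has no force near $\mathcal C_\omega$, and equals $\phi_0$ for $t\ge\Lambda+1$.

We use the following continuation property. Let $\psi$ be any smooth map on $[0,\Lambda+1]\times M$ such that
\[
\supp F^1(\psi)\subset\{x\in\omega\}\cup\{t>\dist(x,\omega)\}.
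\]
Then there is a smooth map on $[0,\Lambda+2]\times M$, equal to $\psi$ near $t=0$, whose component $F^1$ is supported in $\{x\in\omega\}$.

To prove it, set $T=\Lambda+3$ and extend $\psi$ smoothly so that it is a free solution near $t=T$. For this, make it stationary, and then interpolate with a short free solution. Put
\[
U=([0,T]\times\omega)\cup((\Lambda+2,T]\times M).
\]
By Lemma \ref{lem:forward}, $\psi\in\cS(\widehat U)$. Since $\widehat U$ is removable, some element of $\cS(U)$ equals $\psi$ near $t=0$, and we restrict it to $[0,\Lambda+2]$.

Apply this property first to \eqref{eq:ext}, then to the restriction of the result to $[1,\Lambda+2]$, and so on. The step that starts at time $j$ leaves the map unchanged up to a time greater than $j$. We obtain a smooth map $\phi$ on $[0,\infty)\times M$, with the given initial state and with $\supp F^1(\phi)\subset(0,\infty)\times\omega$.

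Finally, solve the linear equation $D^\mu D_\mu W=-F^0(\phi)$ in $\phi^*E^0$ with zero initial data. Its solution is global and smooth. By Lemma \ref{lem:flat}(ii), $\exp_\phi W$ is the required solution, and its force is the control. \qed

\section{Global exact controllability in uniform time}\label{sec:control}

\begin{proof}[Proof of Theorem \ref{thm:control}]
If $T>\Lambda$, the three conditions are necessary: the solution is a homotopy, and its force vanishes near the two shadows. We prove that they are sufficient. Let $w:M\to N$ be a smooth map homotopic to $\phi_0$ and equal to a constant $o$ on an open set $O\supset K$.

\smallskip
\noindent{\bf Step 1. A whole time slice is removable.} Write $U_T=[0,T]\times\omega$. Let $G$ be the set of points $x\in M$ for which there are a neighborhood $O_x$ and $T_x>0$ such that
\[
(T_x,T-T_x)\times O_x\subset\widehat{U_T}\qquad\text{for all }T>2T_x .
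\]
The set $G$ is open and contains $\omega$.

Let $x$ be an interior point of a minimizing geodesic with ends $x',x''\in G$. Moving $x''$ slightly towards $x'$, we may assume that it is not in the cut locus of $x'$. Every point near $x$ then lies on a minimizing geodesic from $x'$ to a point of $O_{x''}$. By Proposition \ref{prop:ray}, $x\in G$, with $T_x=\max(T_{x'},T_{x''})+\operatorname{diam}M$.

Thus (H) gives $G=M$. By compactness there is $T_1>\Lambda+2$, depending only on $(M,\omega)$, such that $\{T_1\}\times M\subset\widehat{U_{2T_1}}$. Set $T_*=4T_1+T_0$, with $T_0$ from Lemma \ref{lem:local}.

\smallskip
\noindent{\bf Step 2. Approximate controllability to $(w,0)$.} We define a smooth map $\psi$ on $[0,2T_1]\times M$. It is given by \eqref{eq:ext} for $t\le\Lambda+1$, passes from $\phi_0$ to $w$ before time $\Lambda+2$, and then stays equal to $w$. In a short final interval we interpolate with the free solution whose state at time $2T_1$ is $(w,0)$. This solution is constant near $K$.

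For $t\ge\Lambda+2$ the force of $\psi$ is supported in $\omega$. By Step 1 and Lemma \ref{lem:forward}, $\psi\in\cS(\widehat{U_{2T_1}})$. Hence there are maps in $\cS(U_{2T_1})$ that start from $(\phi_0,\phi_1)$, have no force near either end of the time interval, and have final states $\mathbf a_j\to(w,0)$ in $C^\infty$.

Reversing time, we obtain in the same way maps from states $\mathbf b_j\to(w,0)$ to $(\psi_0,\psi_1)$.

\smallskip
\noindent{\bf Step 3. Joining $\mathbf a_j$ to $\mathbf b_j$.} Let $T'=T-4T_1\ge T_0$. Interpolating between $w$ and short free solutions, we find maps $\psi_j$ on $[0,T']\times M$ from $\mathbf a_j$ to $\mathbf b_j$. They have no force near $t=0,T'$, and they converge to $o$ uniformly on $[0,T']\times O'$ for a fixed neighborhood $O'\subset O$ of $K$.

Take cutoffs $\chi_1,\chi_2\in C_c^\infty(O')$, with $\chi_1=1$ near $K$ and $\chi_2=1$ near $\supp\chi_1$. In coordinates centered at $o$, Lemma \ref{lem:local}(ii) gives controlled solutions $\varphi_j$ from $\chi_2\mathbf a_j$ to $\chi_2\mathbf b_j$. By finite speed of propagation, $\varphi_j=\psi_j$ on $\supp\chi_1$ for $t$ near $0$ and $T'$. For large $j$, the map $\chi_1\varphi_j+(1-\chi_1)\psi_j$ therefore joins $\mathbf a_j$ to $\mathbf b_j$, with a force compactly supported in $(0,T')\times\omega$.

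The three pieces are free solutions near the junctions. They form a smooth map $\phi$ on $[0,T]\times M$ with the prescribed end states. Its force vanishes near $t=0,T$, and $\supp F^1(\phi)\subset(0,T)\times\omega$.

\smallskip
\noindent{\bf Step 4. The flat component.} Since $\phi$ is homotopic to $w$, the flat bundle $\phi^*E^0$ has a parallel frame over $[0,T]\times O$. In this frame apply Lemma \ref{lem:local}(i) to each component of $g=-\chi_1F^0(\phi)$, and let $W$ be $\chi_1$ times the solution. Then $W$ vanishes near $t=0,T$, and $F^0(\phi)+D^\mu D_\mu W$ has compact support in $(0,T)\times\omega$. By Lemma \ref{lem:flat}(ii), $\exp_\phi W$ is the required solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
The set $K$ lies in the interior of the complement of a small cap. This complement is a ball, so every map is homotopic to one that is constant near $K$.

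To check (H), let $G\supset\omega$ be open and contain all minimizing geodesics between its points. If $G$ contains two antipodal points, it is $\Sph^d$. Otherwise the cone over $G$ is an open convex cone in $\R^{d+1}\setminus\{0\}$, and $G$ lies in an open hemisphere. Since $d\ge2$, the boundary of this hemisphere contains a great circle. This circle misses $\omega$, contrary to (G).
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:stab}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
In the tubular neighborhood, the equation is the system
\begin{equation}\label{eq:sys}
\phi_u=Z+\beta X(u,\phi),\qquad Z_v=\mathcal L\phi+G_0(\phi,\nabla\phi)+G_1(\phi,\nabla\phi)Z .
\end{equation}
Here $\nabla=(\partial_v,\partial_y)$, $\mathcal L=Q^{ij}\partial_i\partial_j-B^i\partial_i\partial_v$ with $Q=\Omega^2h^{-1}/4$, and $G_0,G_1$ are smooth and also depend on $(u,v,y)$. All Sobolev spaces below are completions of functions vanishing near $v=0$.

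\smallskip
\noindent{\bf Step 1. The linear estimate.} Consider
\[
w_u=z+g_1,\qquad z_v=\mathcal Lw+g_2 .
\]
Let $[\,\cdot\,]$ be the $H^m(\Sigma)$ norm for the measure $e^{-\lambda v}dv\,dy$, and set
\[
\|w\|_u^2=\sum_{|\iota|\le m}\int_\Sigma\big(|\nabla^\iota w|^2+|\nabla^\iota w_v|^2+Q^{ij}\nabla^\iota w_i\cdot\nabla^\iota w_j\big)e^{-\lambda v}dv\,dy .
\]
The function $\tilde z=z+B^iw_i$ satisfies
\[
w_u+B^iw_i=\tilde z+g_1,\qquad \tilde z_v=Q^{ij}w_{ij}+B^i_vw_i+g_2 .
\]
Differentiate $\|w\|_u^2$ and integrate by parts in $y$. For $\iota=0$, the terms that are not of lower order are
\[
-\int_\Sigma e^{-\lambda v}\,\partial_v\big(Q^{ij}w_i\cdot w_j+|\tilde z|^2\big)\,dv\,dy\le-\lambda\int_\Sigma e^{-\lambda v}|\tilde z|^2\,dv\,dy .
\]
The same computation applies to $\nabla^\iota w$, since $[\nabla^\iota,\mathcal L]$ has order at most $m+1$. Thus, with $C$ independent of $\lambda$,
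\begin{equation}\label{eq:energy}
\frac d{du}\|w\|_u^2+(\lambda-C)[\tilde z]^2\le C\|w\|_u^2+2\|w\|_u\|g_1\|_u+C[g_2]^2 .
\end{equation}
For zero data and smooth sources vanishing near $u=u_0$ and $v=0$, the system is a wave equation, and we take its retarded solution. By density and \eqref{eq:energy}, it is uniquely solvable in $C_uH^{m+1}\times L^2_uH^m$ for initial data in $H^{m+1}$ and $(g_1,g_2)\in L^1_uH^{m+1}\times L^2_uH^m$.

\smallskip
\noindent{\bf Step 2. The nonlinear problem.} For functions vanishing at $v=0$ one has
\[
\lambda\|e^{-\lambda v/2}z\|_{L^2}\le2\|e^{-\lambda v/2}z_v\|_{L^2}.
\]
So $[z]$ is equivalent to $\|e^{-\lambda v/2}z\|_{H^m}$ uniformly in $\lambda$, and $[G_1z]\le C\|G_1\|_{H^m}[z]$ with $C$ independent of $\lambda$.

Apply \eqref{eq:energy} to $w=\phi-\bar\phi$ and $z=Z-\bar Z$, where $\bar Z=\cD(u,\bar\phi)$. Choose $\lambda$ large in terms of an $H^{m+1}$ bound for $\phi$ and $\bar\phi$, so as to absorb $G_1z$. This gives
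\[
\frac d{du}\|w\|_u\le C\big(1+|\beta|+\|\bar Z\|_{H^m}^2\big)\|w\|_u+\|r\|_u
\]
while $w$ is small. It implies uniqueness. It also implies the stated bound, because $\cD$ is bounded in $H^m$ on $\mathcal K$.

The same estimate and the method of continuity show that the linearization of \eqref{eq:sys} at $(\bar\phi,\bar Z)$ is invertible, with uniform bounds, between the spaces of Step 1. The remainders are quadratic, since $H^m(\Sigma)$ is an algebra and \eqref{eq:sys} is affine in $Z$. The contraction principle gives existence for $\varepsilon\le\varepsilon_0$.

Finally, by \eqref{eq:EM}, the derivatives $(\nabla\phi,\nabla Z)$ of a solution satisfy a linear system of the same type. It is well posed at both levels $m-1$ and $m$. If $\gamma$ is smooth, we gain one derivative, and then all derivatives in $(v,y)$ by induction. Smoothness in $u$ follows from the equation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
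We use the theorem of \cite{BLR} in its HUM form. Under (G), for $T\ge T_0$ there is $\chi\in C_c^\infty((0,T)\times\omega)$ with the following property. Let $z$ be the data of a free wave $\varphi$, and let $\mathcal Gz=w[T]$, where $\Box w=\chi^2\varphi$ and $w[0]=0$. Then $\mathcal G:L^2\times H^{-1}\to H^1\times L^2$ is an isomorphism.

Put $\langle D\rangle=(1-\Delta_M)^{1/2}$. This operator commutes with $\Box$, and $[\langle D\rangle^s,\chi^2]$ has order $s-1$. Hence $\mathcal G$ is an isomorphism at every Sobolev level, as in \cite{DL}, and the constant of highest order in the estimate for its inverse does not depend on the level. Set
\[
\|w\|_s=\sup_t\|\langle D\rangle^sw[t]\|_{H^1\times L^2},\qquad |g|_s=\sup_t\|\langle D\rangle^sg(t)\|_{L^2}.
\]
Given $g$ and two end states, of total size $\varepsilon_s$ at level $s$, we obtain a solution of $\Box w=g+\chi^2\varphi$ with these end states. It depends linearly on them and on $g$, and
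\[
\|w\|_s\le C_0(\varepsilon_s+|g|_s)+C_s(\varepsilon_{s-1}+|g|_{s-1}),
\]
with $C_0$ independent of $s$. This proves (i).

For (ii), take coordinates centered at $o$ and iterate with $g=-\Gamma(w)(\partial^\mu w,\partial_\mu w)$. Fix an integer $s_0>d/2+2$. If $\varepsilon_{s_0}$ is small, the iteration contracts in $\|\cdot\|_{s_0}$, and its limit is $O(\varepsilon_{s_0})$. For integers $s>s_0$, the Leibniz rule gives
\[
|g|_s\le C_1\|\partial w\|_{L^\infty}\|w\|_s+C(s,\|w\|_{s-1}),
\]
with $C_1$ independent of $s$. The single smallness condition $C_0C_1\|\partial w\|_{L^\infty}\le1/2$ then bounds the iterates at every level, by induction on $s$. The limit and its control are smooth.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

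\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{Ch} D.~Christodoulou. \emph{The Formation of Black Holes in General Relativity}. European Mathematical Society, 2009.

\bibitem{Col} M.~J. Colbrook. Harmonic spheres and singularities of critical wave maps. arXiv:2612.25611.

\bibitem{CKX1} J.-M. Coron, J.~Krieger and S.~Xiang. Global controllability and stabilization of the wave maps equation from a circle to a sphere. arXiv:2307.08329.

\bibitem{CKX2} J.-M. Coron, J.~Krieger and S.~Xiang. Wave maps from circle to Riemannian manifold: global controllability is equivalent to homotopy. arXiv:2509.12779.

\bibitem{DL} B.~Dehman and G.~Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. \emph{SIAM J. Control Optim.} 48 (2009), 521--550.

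\bibitem{Dr} B.~K. Driver. A Cameron--Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold. \emph{J. Funct. Anal.} 110 (1992), 272--376.

\bibitem{EM} D.~G. Ebin and J.~Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.} 92 (1970), 102--163.

\bibitem{FO} A.~Feizmohammadi and L.~Oksanen. An inverse problem for a semi-linear elliptic equation in Riemannian geometries. \emph{J. Differential Equations} 269 (2020), 4683--4719.

\bibitem{Ha} R.~S. Hamilton. \emph{Harmonic Maps of Manifolds with Boundary}. Lecture Notes in Math. 471, Springer, 1975.

\bibitem{Ju} V.~Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{KN} S.~Kobayashi and K.~Nomizu. \emph{Foundations of Differential Geometry}, Vol.~I. Interscience, 1963.

\bibitem{KST} J.~Krieger, W.~Schlag and D.~Tataru. Renormalization and blow up for charge one equivariant critical wave maps. \emph{Invent. Math.} 171 (2008), 543--615.

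\bibitem{KX} J.~Krieger and S.~Xiang. Semi-global controllability of a geometric wave equation. arXiv:2205.00915.

\bibitem{KLU} Y.~Kurylev, M.~Lassas and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212 (2018), 781--857.

\bibitem{LR} J.~Luk and I.~Rodnianski. Nonlinear interaction of impulsive gravitational waves for the vacuum Einstein equations. arXiv:1301.1072.

\bibitem{RR} P.~Rapha\"el and I.~Rodnianski. Stable blow up dynamics for the critical co-rotational wave maps and equivariant Yang--Mills problems. \emph{Publ. Math. IH\'ES} 115 (2012), 1--122.

\bibitem{RS} I.~Rodnianski and J.~S. Sterbenz. On the formation of singularities in the critical $O(3)$ $\sigma$-model. \emph{Ann. of Math.} 172 (2010), 187--242.

\bibitem{X} S.~Xiang. Controlled harmonic map heat flow and blow-up from the disk to the sphere. arXiv:2609.10129.

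\end{thebibliography}

\end{document}
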